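\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf {#1}:}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{FLSpan: Byzantine-robust Federated Learning with a Root Dataset Sized by the Heterogeneity Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small clean root dataset $D_0$ lets a federated learning server withstand a malicious majority. The security theorem of FLTrust assumes identically distributed clients, and its error term has order $\sqrt{d/|D_0|}$ for a model with $d$ parameters. This is the error of training on the root dataset alone. Later analyses either keep such a term or keep the assumption on the clients.

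We show that $d$ can be replaced by the \emph{heterogeneity dimension} $k$, which counts the directions in which the benign clients differ appreciably. Our method, \emph{FLSpan}, converges linearly to error $\widetilde O(\sqrt{k/|D_0|})$ for any fraction of malicious clients below one, as far as the accuracy of the benign data permits. Under label skew, $k$ is at most the number of classes. The key result is that any $n$ reported gradients can be denoised so that the mean of every plausible benign set lies near the span of $5k$ of them. For a malicious majority that learns $\ell$ bits about the root dataset in advance, we prove that the optimal root dataset size scales as $\min\{d,\,k\log(en/k)+\ell\}$, up to logarithmic factors. The general method takes exponential time. A polynomial-time variant is also nearly optimal when the heterogeneity is balanced and a constant fraction of the clients is benign.
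\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{mcmahan}, a server trains a model from updates that $n$ clients compute on their own data. Some clients may be malicious, and if they form a majority, the updates alone cannot reveal whom to believe. Cao et al.~\cite{fltrust} therefore give the server a clean \emph{root dataset} $D_0$. In their experiments, about 100 root examples protect large networks whose clients have skewed label distributions.

Their theorem does not cover this situation. It requires all local datasets to follow one distribution (the IID setting), and it needs $|D_0|$ to grow linearly with the model dimension $d$. Liu et al.~\cite{liu} remove the dependence on $d$, but only for IID clients. We ask how large the root dataset must be when the benign clients differ from each other.

\myparatight{Our work} The answer is determined by the singular values of the benign gradients. Suppose that at least $h$ clients are benign and that gradients are needed to accuracy $\epsilon$. Roughly, a direction with singular value above $\epsilon$ counts as one dimension, however large that value is. A direction with singular value below $\epsilon\sqrt{h/n}$ counts for nothing, however many such directions there are. The remaining directions count fractionally. We call the total the \emph{heterogeneity dimension} $k$.

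This quantity is at most $d$, at most $n$, and at most $1+G^2/\epsilon^2$, where $G^2$ is the total variance of the benign gradients. It can stay constant while all three grow. Label skew with finite local datasets is an example.

\myparatight{Our new aggregation rule} The server does not know the benign set, and each candidate set has its own important directions and its own noise. We prove that a single denoising of the reports works for all candidate sets at once. Afterwards, the true gradient is close to a combination of $5k$ denoised reports. The root dataset only has to select this combination.

Our contributions are the following:
\begin{itemize}
\item We prove a convergence theorem for non-IID clients in which $k\log(en/k)$ takes the place of $d$ (Theorem~\ref{thm:main}).
\item We give a polynomial-time variant for balanced heterogeneity (Theorem~\ref{thm:poly}).
\item We construct attacks showing that our root dataset size is optimal up to logarithmic factors, including its dependence on what the attacker knows about the root dataset (Theorem~\ref{thm:lower}).
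\end{itemize}

\section{Background and Related Work}
\subsection{Background on FL and FLTrust}
The goal is to find the minimizer $w^*$ of $F(w)=\E_{X\sim\mathcal X}f(X,w)$ over $\Theta\subseteq\R^d$. In each iteration the server broadcasts a model $w$, and a benign client $i$ returns the gradient $g_i(w)$ of its local empirical loss. FLTrust rescales each report to the length of the root gradient and weights it by a clipped cosine similarity.

For $\mu$-strongly convex and $L$-smooth $F$, IID clients, and learning rate $\alpha$, Theorem~1 of~\cite{fltrust} states that
\[
\|w^t-w^*\|\le(1-\rho)^t\|w^0-w^*\|+12\alpha\Delta_1/\rho,
\qquad \Delta_1\asymp\sigma_1\sqrt{(d+\log(1/\delta))/|D_0|},
\]
with probability $1-\delta$. Here $\sigma_1$ is the gradient noise per direction and $\rho\le1-\sqrt{1-\mu^2/(4L^2)}-2\alpha L$. The proof takes $\alpha=\mu/(2L^2)$, for which $\rho\le\mu^2/(4L^2)-\mu/L<0$, so it yields no contraction. We compare with the intended error, $(\sigma_1/\mu)\sqrt{d/|D_0|}$, and our proofs do not use that theorem.

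\subsection{Later Defenses}
\myparatight{Without a root dataset} With $m$ malicious clients and total variance $G^2$, a squared gradient error of order $G^2m/n$ is unavoidable, and a benign majority is required~\cite{karimireddy,allouah}.

\myparatight{With a root dataset} Bant~\cite{bant} and Grad-BANT~\cite{shestakov} tolerate a malicious majority and heterogeneous clients. Their bounds contain the squared Euclidean error of the root gradient, which is $\sigma_1^2d/|D_0|$ for isotropic noise. The closest work is that of Liu et al.~\cite{liu}, in the semi-verified model of Charikar et al.~\cite{csv}. For IID clients with $n_1$ examples each, noise level $\sigma$, and a root dataset hidden from the attacker, they obtain the error
\begin{equation}\label{eq:liu}
\frac{\sigma}{\mu}\cdot\widetilde O\left(\sqrt{\frac{n}{h|D_0|}}+\sqrt{\frac{n}{hn_1}\Big(1+\frac dh\Big)}\right).
\end{equation}
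Without an attacker, Mansour et al.~\cite{mansour} use a small target sample to choose mixture weights, at a cost that grows with the number of sources.

\subsection{Techniques We Build On}
Using trusted data only on a subspace found from the reports is the idea of~\cite{liu}, which builds on~\cite{sift}. Comparing two candidate sets on their overlap is familiar from list decoding~\cite{resilience}. To our knowledge, the simultaneous denoising in Lemma~\ref{lem:denoise} is new.

Lemma~\ref{lem:sparse} combines Carath\'eodory's theorem with Maurey's sparsification~\cite{pisier}. Results of this kind are known in rounding~\cite{bansal} and kernel quadrature~\cite{hayakawa}, and we give a direct proof. Lemma~\ref{lem:select} is standard model selection~\cite{birge}. We also use randomized multilevel estimation~\cite{blanchet}, which Dorfman et al.~\cite{dorfman} applied to Byzantine-robust learning, confidence boosting by majority~\cite{nemirovski}, and the description-length argument of Dwork et al.~\cite{dwork}. Our polynomial-time variant uses the Nash welfare objective for PCA from~\cite{fairpca}.

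\section{Problem Setup}
\myparatight{Attack model} An unknown set $H^*$ of at least $h\ge1$ clients is benign. The others send arbitrary vectors. The attacker knows $\mathcal X$, the algorithm, all local datasets, and everything that happened in earlier iterations, including the root examples used in them. Before training, it also learns an $\ell$-bit function of $D_0$, which may depend on its own random choices. It cannot predict the server's future random choices. Cao et al.\ let the attacker see the current root gradient. Theorem~\ref{thm:lower} shows that some limit on such knowledge is necessary to improve on $\sqrt{d/|D_0|}$.

\myparatight{Defense goals} Given $r>0$ and $\delta\in(0,1)$, the server should output a model within distance $r$ of $w^*$ with probability at least $1-\delta$. It should use as few root examples as possible, and clients should only have to compute gradients.

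\myparatight{Defender's knowledge and capability} The server knows $h$, $\ell$, and the constants in Section~\ref{sec:analysis}. It has an initial model $w^0\in\Theta$ and a bound $r_0>r$ on $\|w^0-w^*\|$. The local datasets are treated as fixed. The root examples are independent draws from $\mathcal X$.

We write $\avg_H$ for the average over $i\in H$, and $C$ for absolute constants. The notation $\widetilde O$ hides logarithmic factors.

\section{Our FLSpan}
\subsection{Overview of FLSpan}
In each iteration, the server turns the reports $x_1,\dots,x_n$ into a family $\mathcal W$ of low-dimensional subspaces, one of which passes close to $\nabla F(w)$. This step does not use the root dataset. The server then projects gradients of unused root examples onto the union of these subspaces. The dimension of the subspaces is governed by the following notion.

\begin{defn}\label{def:regular}
Let $H\subseteq\{1,\dots,n\}$ with $|H|\ge h$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix with columns $x_i/\sqrt{|H|}$, $i\in H$. For an integer $1\le k\le n$ and $\epsilon>0$, these vectors are \emph{$(k,\epsilon)$-regular} if
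\begin{equation}\label{eq:regular}
\sum_{j>k}\Big(s_j-\epsilon\sqrt{h/n}\Big)_+^2\le k\epsilon^2 .
\end{equation}
The least such $k$ is their \emph{heterogeneity dimension} at accuracy $\epsilon$.
\end{defn}

Regularity is equivalent to having a decomposition $x_i=u_i+a_i+e_i$, $i\in H$, and a subspace $U$ such that
\begin{equation}\label{eq:decomp}
u_i\in U,\quad\dim U\le k,\qquad
\avg_H\|a_i\|^2\le k\epsilon^2,\qquad
\avg_H e_ie_i^\top\preceq\frac hn\epsilon^2I.
\end{equation}
To get \eqref{eq:decomp} from \eqref{eq:regular}, put the top $k$ singular components into $u$. Put each remaining component, truncated at $\epsilon\sqrt{h/n}$, into $e$, and put the excess into $a$. Conversely, by Weyl's inequalities, \eqref{eq:decomp} bounds $s_{k+j}-\epsilon\sqrt{h/n}$ by the $j$th singular value of the matrix with columns $a_i/\sqrt{|H|}$, which gives \eqref{eq:regular}.

Thus $k=\min\{d,|H|\}$ always works. If the covariance of the vectors has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we can let $U$ be spanned by the mean and the top $k-1$ eigenvectors. So it also suffices that
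\begin{equation}\label{eq:suff}
\epsilon^2\ge\min\Big\{\frac nh\lambda_k,\ \frac1k\sum_{j\ge k}\lambda_j\Big\}.
\end{equation}

\subsection{Our New Aggregation Rule}\label{sec:rule}
\myparatight{Denoising the reports} Let $\mathcal H$ be the family of all sets of at least $h$ clients whose reports are $(k,\epsilon)$-regular. For each $H\in\mathcal H$, fix a decomposition \eqref{eq:decomp} with subspace $U_H$. The server finds $y_1,\dots,y_n$ such that
\begin{equation}\label{eq:phi}
\Phi_H(y):=\|\avg_H(x_i-y_i)\|+\frac1{\sqrt k}\avg_H\dist(y_i,U_H)\le7\epsilon
\qquad\text{for all }H\in\mathcal H.
\end{equation}
These constraints are convex, and Lemma~\ref{lem:denoise} shows that they are always feasible. The family $\mathcal W$ consists of the spans of all choices of $\min\{5k,n\}$ of the $y_i$.

\myparatight{Projecting the root gradient} Given a batch of root examples with average gradient $g_0$, the \emph{estimate} from that batch is a point of $\bigcup_{W\in\mathcal W}W$ nearest to $g_0$.

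\myparatight{A polynomial-time variant} This variant has an integer parameter $q\ge0$ and returns a single subspace. Let $K=\lceil8kn/h\rceil$. If $K\ge d$, it returns $\R^d$. Otherwise it makes $q+1$ passes of the following form:
\begin{enumerate}
\item Maximize the concave function $\sum_{i=1}^n\log(\epsilon^2+x_i^\top Yx_i)$ over $0\preceq Y\preceq I$ with $\tr Y\le K$.
\item Let $V$ be the span of the top $K$ eigenvectors of $\Sigma=\sum_{i=1}^nx_ix_i^\top/(\epsilon^2+x_i^\top Yx_i)$.
\item Replace every $x_i$ by its projection onto $V^\perp$.
\end{enumerate}
It returns the sum of the spaces $V$. The matrix $\Sigma$ is the gradient of the objective, so at a maximizer its top $K$ eigenvalues sum to $\tr(\Sigma Y)\le n$. We only use the bound $2n$, so an approximate maximizer suffices.

\subsection{Complete FLSpan Algorithm}
The estimate from a small batch can be biased, while a large batch in every iteration would be wasteful. We therefore choose the batch size at random. Let $\kappa=L/\mu$, $c=10^{-5}$, $\Gamma=k\log(en/k)$, and
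\begin{gather*}
T=\lceil\log_2(r_0/r)\rceil,\qquad J=\lceil\log_2\kappa\rceil,\qquad N=(J+1)2^J,\\
S=\lceil8\log(2T/\delta)\rceil,\qquad B=20\Gamma+\ell+\log(42NST/\delta).
\end{gather*}
FLSpan has $T$ stages. Stage $t$ uses the parameters
\[
R=2^{1-t}r_0,\qquad\epsilon=2c\mu R,\qquad\sigma=\sigma_1+2\sigma_2R,\qquad
b=\big\lceil B\max\{1,\sigma^2/(2^J\epsilon^2)\}\big\rceil,
\]
where $\sigma_1,\sigma_2$ are the noise levels in Assumption~\ref{as:2}. The stage consists of $S$ runs. Each run starts at $w=w^{t-1}$, receives its own block of $56N(J+1)b$ root examples, and performs $7N$ iterations:
\begin{itemize}
\item \textbf{Step I.} Broadcast $w$, collect the reports, and compute $\mathcal W$.
\item \textbf{Step II.} Draw a level $j\in\{0,\dots,J\}$. Level $j\ge1$ has probability $2^{-j}$, and level $0$ has probability $2^{-J}$. If fewer than $2^jb$ unused examples remain in the block, end the run.
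\item \textbf{Step III.} Let $z_i$ denote the estimate from the first $2^ib$ unused examples. Set $g=z_0$ if $j=0$, and $g=z_0+2^j(z_j-z_{j-1})$ otherwise. Mark the first $2^jb$ unused examples as used. Replace $w$ by the projection of $w-g/(\mu N)$ onto $\{v\in\Theta:\|v-w^{t-1}\|\le R\}$.
\end{itemize}
The model $w^t$ is an endpoint of a run that lies within $R/3$ of more than half of the $S$ endpoints. If there is none, any endpoint is used.

\subsection{Formal Security Analysis}\label{sec:analysis}
We keep the first two assumptions of~\cite{fltrust}, without their Lipschitz condition on the empirical gradient, and we replace the third. Call $Z$ \emph{$\sigma$-sub-exponential} if $\E e^{\xi Z}\le e^{\sigma^2\xi^2/2}$ for $|\xi|\le1/\sigma$. The two-parameter form in~\cite{fltrust} implies this form with the larger of the two parameters.

\begin{assumption}\label{as:1}
The set $\Theta$ is closed and convex with nonempty interior. On $\Theta$, the function $F$ is $\mu$-strongly convex, its gradient $\nabla F(w)=\E\nabla f(X,w)$ is $L$-Lipschitz, and $\nabla F(w^*)=0$.
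\end{assumption}

\begin{assumption}\label{as:2}
For every unit vector $v$ and every $w\in\Theta$, the variable $\langle\nabla f(X,w^*),v\rangle$ is $\sigma_1$-sub-exponential, and $\langle\nabla f(X,w)-\nabla f(X,w^*)-\nabla F(w),v\rangle$ is $\sigma_2\|w-w^*\|$-sub-exponential.
\end{assumption}

\begin{assumption}\label{as:3}
Let $\epsilon(w)=c\mu\max\{r,\|w-w^*\|\}$. For every $w\in\Theta$, the gradients $g_i(w)$, $i\in H^*$, are $(k,\epsilon(w))$-regular, and $\|\avg_{H^*}g_i(w)-\nabla F(w)\|\le\epsilon(w)$.
\end{assumption}

The first condition in Assumption~\ref{as:3} only defines $k$. The second says that the pooled benign data are good enough to reach accuracy $r$. No individual client has to resemble $\mathcal X$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\Gamma=k\log(en/k)$, and let
\begin{equation}\label{eq:size}
|D_0|\ge C\log^2(2\kappa)\log\frac{2T}{\delta}\cdot
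\Big(\Gamma+\ell+\log\frac{2\kappa T}{\delta}\Big)
\Big(\frac{\sigma_1^2}{\mu^2r^2}+T\kappa+\frac{T\sigma_2^2}{\mu^2}\Big).
\end{equation}
Then for every $1\le h\le n$ and every attack, with probability at least $1-\delta$, FLSpan satisfies
\[
\|w^t-w^*\|\le2^{-t}r_0\quad\text{for all }t\le T,\qquad\text{and hence}\qquad\|w^T-w^*\|\le r.
\]
Each stage takes $O(\kappa\log(2\kappa)\log(2T/\delta))$ iterations.
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

When $r$ is small enough that the first term in the last factor of \eqref{eq:size} dominates, the theorem gives
\[
r=\widetilde O\left(\frac{\sigma_1}{\mu}\sqrt{\frac{k+\ell}{|D_0|}}\right).
\]
The server can also ignore the reports and take $\mathcal W=\{\R^d\}$. The same proof then gives \eqref{eq:size} with $d$ in place of $\Gamma+\ell$, without Assumption~\ref{as:3}. This recovers the intended rate of~\cite{fltrust} up to logarithmic factors.

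Call the decomposition \eqref{eq:decomp} \emph{$q$-balanced} if $u_i=A\phi_i$, where
\[
\avg_H\phi_i\phi_i^\top=I,\qquad\max_{i\in H}\|\phi_i\|^2\le k,\qquad\|A\|_F\le2^q\epsilon.
\]
This says that no direction of the low-rank part is carried by very few clients. For example, the first two conditions hold if $u_i$ is constant on groups that each contain at least a $1/k$ fraction of $H$. The third says that $\avg_H\|u_i\|^2\le4^q\epsilon^2$, so $q$ is logarithmic in the size of the gradients.

\begin{thm}\label{thm:poly}
If the gradients in Assumption~\ref{as:3} have $q$-balanced decompositions, then Theorem~\ref{thm:main} holds for the polynomial-time variant with $\Gamma=(q+1)kn/h$.
\end{thm}
\begin{proof}See Appendix~\ref{app:poly}.\end{proof}

\myparatight{Label skew} Suppose there are $M\le n$ classes with distributions $\mathcal X_1,\dots,\mathcal X_M$. Each benign client holds $n_1$ independent examples with arbitrary fixed class counts, and $\mathcal X$ is the mixture given by the total counts.

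\begin{cor}\label{cor:skew}
Suppose that $\Theta$ has diameter at most $r_0$ and that $\nabla f(x,\cdot)$ is $L_1$-Lipschitz for every $x$. Suppose also that, under each $\mathcal X_j$ and at each $w$, the centered gradient is $\sigma$-sub-Gaussian in every direction. With probability at least $1-\delta$ over the local datasets, Assumption~\ref{as:3} holds with $k=M$ whenever
\[
r\ge\frac{C\sigma}{\mu}\sqrt{\frac{n}{hn_1}\Big(1+\frac{d\log(2+r_0L_1\sqrt{n_1}/\sigma)+\log(1/\delta)}{h}\Big)}.
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:skew}.\end{proof}

Take $\ell=0$ and $\sigma_1=O(\sigma)$, and let $|D_0|$ exceed the lower-order terms in \eqref{eq:size}. The error of FLSpan under label skew is then
\[
\frac{\sigma}{\mu}\cdot\widetilde O\left(\sqrt{\frac{M}{|D_0|}}+\sqrt{\frac{n}{hn_1}\Big(1+\frac dh\Big)}\right).
\]
This extends \eqref{eq:liu} to arbitrary label skew, and for $M=1$ it removes the factor $n/h$ from the first term. If $d\le h$ and $n=O(h)$, the bound depends on $d$ and $n$ only through logarithms. In contrast, sampling noise alone can make the total variance $G^2$ as large as $\sigma^2d/n_1$.

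\section{Adaptive Attacks}
We now give attacks that work against every defense. They use \emph{quadratic instances}, in which
\[
f(x,w)=\tfrac\mu2\|w\|^2-\langle x,w\rangle,\qquad\Theta=\R^d,\qquad\mathcal X=\mathcal N(\theta,\sigma_1^2I),\qquad\|\theta\|\le10\mu r.
\]
Each client holds one point, and the benign points average to $\theta$. Assumptions~\ref{as:1} and~\ref{as:2} hold with $L=\mu$ and $\sigma_2=0$, and we can take $w^0=0$ and $r_0=10r$. A method \emph{succeeds} on a class of instances if, for each instance and each attack, it outputs a model within $r$ of $w^*$ with probability at least $0.9$. Its computation and communication are unrestricted.

\begin{thm}\label{thm:lower}
(a) Let $2\le k\le h\le n/2$. A method that succeeds on the quadratic instances satisfying Assumption~\ref{as:3} needs
\[
|D_0|\ge\frac{\sigma_1^2}{C\mu^2r^2}\min\Big\{d,\ k\log\frac{en}{k}+\ell\Big\}.
\]
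(b) Let $s=\min\{h,n-h\}$ and $1\le p\le\min\{d,s\}$. Consider the quadratic instances in which the covariance of the benign gradients has rank at most $p$ and operator norm at most $200(h/s)\mu^2r^2$. Even for $\ell=0$, a method that succeeds on them needs $|D_0|\ge\sigma_1^2p/(400\mu^2r^2)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Part (a) matches the leading term of \eqref{eq:size}, combined with the option of ignoring the reports, up to logarithmic factors. On quadratic instances with $\delta=0.1$ and $\mu r\le\sigma_1$, the bounds match up to an absolute constant.

Part (b) shows that moderate heterogeneity already forces this cost. Under a malicious majority, each eigenvalue allowed to reach $200\mu^2r^2$ costs $\Omega(\sigma_1^2/(\mu r)^2)$ root examples. Taking every $u_i$ equal to the mean shows that these instances are $O(1)$-balanced with $k=O(p)$, for $p$ up to a small constant times $h$. Hence Theorem~\ref{thm:poly} is nearly optimal when $n/h\ge2$ is bounded.

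\section{Discussion and Limitations}
\myparatight{Computation} The general rule enumerates subsets of clients and takes exponential time. The polynomial-time variant needs balance and loses a factor of about $n/h$. We do not know whether either restriction can be removed.

\myparatight{Scope of the upper bounds} Our theorems concern a new aggregation rule and give no guarantee for the cosine rule of FLTrust. The server needs bounds on $h$ and $k$, the constants are large, and we report no experiments.

\myparatight{Scope of the lower bounds} Our lower bounds are worst-case over local datasets. They do not show that the lower-order terms of \eqref{eq:size} are needed. When $h/n$ is small, they also leave open the exact cost of singular values between $\epsilon\sqrt{h/n}$ and $\epsilon$.

\section{Conclusion and Future Work}
If the attacker knows little about the root dataset, the number of trusted examples needed against a malicious majority is governed by the heterogeneity dimension of the benign clients. Our upper and lower bounds on this number agree up to logarithmic factors. Natural next steps are adapting to unknown $k$ and finding the best rate achievable in polynomial time.

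\begin{thebibliography}{99}
\bibitem{allouah} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{AISTATS}, 2023.
\bibitem{bansal} N. Bansal, ``On a generalization of iterated and randomized rounding,'' in \emph{STOC}, 2019.
\bibitem{birge} L. Birg\'e and P. Massart, ``Gaussian model selection,'' \emph{J. Eur. Math. Soc.}, 2001.
\bibitem{blanchet} J. Blanchet and P. Glynn, ``Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization,'' in \emph{Winter Simulation Conference}, 2015.
\bibitem{fltrust} X. Cao, M. Fang, J. Liu, and N. Z. Gong, ``FLTrust: Byzantine-robust federated learning via trust bootstrapping,'' in \emph{NDSS}, 2021.
\bibitem{csv} M. Charikar, J. Steinhardt, and G. Valiant, ``Learning from untrusted data,'' in \emph{STOC}, 2017.
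\bibitem{sift} I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian, ``List-decodable mean estimation in nearly-PCA time,'' in \emph{NeurIPS}, 2021.
\bibitem{dorfman} R. Dorfman, N. Yehya, and K. Y. Levy, ``Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers,'' in \emph{ICML}, 2024.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{NeurIPS}, 2015.
\bibitem{hayakawa} S. Hayakawa, H. Oberhauser, and T. Lyons, ``Positively weighted kernel quadrature via subsampling,'' in \emph{NeurIPS}, 2022.
\bibitem{karimireddy} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{ICLR}, 2022.
\bibitem{liu} W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, and P. Zhao, ``High dimensional distributed gradient descent with arbitrary number of Byzantine attackers,'' arXiv:2307.13352.
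\bibitem{mansour} Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu, ``A theory of multiple-source adaptation with limited target labeled data,'' in \emph{AISTATS}, 2021.
\bibitem{mcmahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{bant} G. Molodtsov, D. Medyakov, et al., ``Bant: Byzantine antidote via trial function and trust scores,'' arXiv:2505.07614.
\bibitem{nemirovski} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{shestakov} A. Shestakov, V. Aletov, and A. Beznosikov, ``On Johnson-Lindenstrauss transforms for Byzantine-robust optimization,'' arXiv:2610.27989.
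\bibitem{resilience} J. Steinhardt, M. Charikar, and G. Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{ITCS}, 2018.
\bibitem{fairpca} U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala, ``Multi-criteria dimensionality reduction with applications to fairness,'' in \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The first two lemmas show that some member of $\mathcal W$ is close to the true gradient. The third bounds the error of an estimate, and the fourth analyzes one run.

\begin{lem}\label{lem:denoise}
For any $x_1,\dots,x_n$, the constraints \eqref{eq:phi} have a solution.
\end{lem}
\begin{proof}
We may assume that $\mathcal H$ is nonempty. Write $x_i=u_i^H+a_i^H+e_i^H$ for the decomposition on $H$. Restrict each $x_i-y_i$ to the convex hull of $0$ and the vectors $e_i^H$ with $H\ni i$. This gives a compact convex set of $y$. For a distribution $\nu$ on $\mathcal H$, the function $\E_{H\sim\nu}\Phi_H(y)$ is continuous, convex in $y$, and linear in $\nu$. By the minimax theorem, it suffices to find, for each $\nu$, a point $y$ of this set with $\E_\nu\Phi_H(y)\le7\epsilon$.

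Let $\omega_i^H=h/|H|$ for $i\in H$, and $\omega_i^H=0$ otherwise. Then $0\le\omega_i^H\le1$ and $\sum_i\omega_i^H=h$. Define
\[
p_i=\E_\nu\,\omega_i^H,\qquad\bar e_i=\E_\nu[\omega_i^He_i^H]/p_i,\qquad y_i=x_i-\bar e_i.
\]
If $p_i=0$, we set $\bar e_i=0$ and omit $i$ from the sums below.

\emph{First term of $\Phi_H$.} By Jensen's inequality and \eqref{eq:decomp},
\[
\sum_ip_i\bar e_i\bar e_i^\top\preceq\E_\nu\sum_i\omega_i^He_i^H(e_i^H)^\top\preceq\frac{h^2}{n}\epsilon^2I.
\]
Applying the Cauchy--Schwarz inequality in each direction gives
\[
\|\avg_H(x_i-y_i)\|^2=\Big\|\frac1h\sum_i\omega_i^H\bar e_i\Big\|^2\le\frac{\epsilon^2}{n}\sum_i\frac{(\omega_i^H)^2}{p_i}.
\]
Since $\E_\nu(\omega_i^H)^2\le p_i$, the first term has expectation at most $\epsilon$.

\emph{Second term of $\Phi_H$.} Draw a triple $(i,H,H')$ with probability
\[
\nu(H)\,\nu(H')\,\frac{\omega_i^H\omega_i^{H'}}{hp_i}.
\]
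This law is symmetric in $H$ and $H'$. Under it, $H\sim\nu$ and $i$ is uniform in $H$. Denote the two decompositions of $x_i$ by $u+a+e$ and $u'+a'+e'$. By construction, $y_i=\E[u'+a'\mid i,H]$.

Let $Q$ be the orthogonal projection onto $U_H+U_{H'}$. It has rank at most $2k$, and
\[
u'-u=Q(u'-u)=Q(a+e-a'-e').
\]
Jensen's inequality and symmetry now give
\[
\E\dist(y_i,U_H)\le\E\|u'-u\|+\E\|a'\|\le3\,\E\|a\|+2\,\E\|Qe\|.
\]
By \eqref{eq:decomp}, $\E\|a\|\le\sqrt k\,\epsilon$. The index $i$ has law $p_i/h$, so $\E[1/p_i]\le n/h$. Because $Q$ does not depend on $i$ and $\omega_i^{H'}\le1$,
\[
\E\big[p_i\|Qe\|^2\big]\le\sum_{H,H'}\nu(H)\nu(H')\avg_H\|Qe_i^H\|^2\le2k\,\frac hn\,\epsilon^2.
\]
The Cauchy--Schwarz inequality therefore gives $\E\|Qe\|\le\sqrt{2k}\,\epsilon$. Altogether, $\E_\nu\Phi_H(y)\le(1+3+2\sqrt2)\epsilon\le7\epsilon$.
\end{proof}

\begin{lem}\label{lem:sparse}
Suppose that $\dim U\le k$ and $\avg_H\dist(y_i,U)\le\tau$, where $\tau>0$. Then $\avg_Hy_i$ is within $3\tau/\sqrt k$ of the span of at most $5k$ of the $y_i$.
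\end{lem}
\begin{proof}
Split $y_i=y_i^\parallel+y_i^\perp$ along $U$ and $U^\perp$. For $i\in H$, put
\[
\pi_i=\frac{k(\|y_i^\perp\|+\tau)}{2|H|\tau},\qquad v_i=\frac{y_i^\perp}{|H|\pi_i},\qquad\beta=\frac{8\tau^2}{k^2}.
\]
Then $\sum_i\pi_i\le k$ and $\|v_i\|^2\le\beta/2$. Consider the compact polytope of vectors $t\ge0$ satisfying
\[
\sum_it_i=\sum_i\pi_i,\qquad\sum_i(t_i/\pi_i-1)\,y_i^\parallel=0.
\]
It contains $\pi$, and these equations have rank at most $k+1$. Let $t$ minimize the continuous function
\[
\Psi(t)=\Big\|\sum_i(t_i-\pi_i)v_i\Big\|^2+\beta\sum_i\{t_i\}(1-\{t_i\})
\]
over the polytope, where $\{\cdot\}$ denotes the fractional part.

Suppose that $t$ has $m$ non-integer coordinates. The directions $z$ supported on these coordinates that preserve the equations form a space of dimension at least $m-k-1$. Small steps along $\pm z$ are feasible. Along them, $\Psi$ is quadratic with leading coefficient $\|\sum_iz_iv_i\|^2-\beta\|z\|^2$, which must be nonnegative. Summing over an orthonormal basis of the space gives
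\[
\beta(m-k-1)\le\sum_{i:\,t_i\notin\mathbb Z}\|v_i\|^2\le m\beta/2.
\]
Hence $m\le2k+2$. At most $k$ coordinates are positive integers, so $t$ has at most $3k+2\le5k$ nonzero coordinates. Finally,
\[
\Big\|\sum_i\frac{t_i}{|H|\pi_i}y_i-\avg_Hy_i\Big\|^2=\Big\|\sum_i(t_i-\pi_i)v_i\Big\|^2\le\Psi(t)\le\Psi(\pi)\le\beta k=\frac{8\tau^2}{k}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:select}
Let $\mathcal W$ be a fixed finite family of subspaces of dimension at most $D$, one of which is within $30\epsilon$ of $\theta$. Let $g_0$ be the average of $b'$ independent vectors whose deviations from $\theta$ are $\sigma$-sub-exponential in every direction. Suppose that $b'\ge B\ge\log|\mathcal W|+(D+1)\log5$. With probability at least $1-e^{-B}$, every point $z\in\bigcup\mathcal W$ nearest to $g_0$ satisfies
\[
\|z-\theta\|\le90\epsilon+12\sigma\sqrt{B/b'}.
\]
\end{lem}
\begin{proof}
Fix $\theta'\in\bigcup\mathcal W$ with $\|\theta'-\theta\|\le30\epsilon$. For a unit vector $v$, the Chernoff bound with parameter $\sqrt{b'B}/\sigma\le b'/\sigma$ gives
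\[
\Pr\big\{\langle g_0-\theta,v\rangle>3\sigma\sqrt{B/b'}\big\}\le e^{B/2-3B}\le e^{-2B}.
\]
The unit sphere of each space $W+\R\theta'$ has a $\frac12$-net of size at most $5^{D+1}$. So with probability at least $1-e^{-B}$, we have $\langle g_0-\theta,v\rangle\le6\sigma\sqrt{B/b'}$ for all unit vectors $v$ in all these spaces.

From $\|z-g_0\|\le\|\theta'-g_0\|$ we get $\|z-\theta'\|^2\le2\langle g_0-\theta',z-\theta'\rangle$. Hence $\|z-\theta'\|\le60\epsilon+12\sigma\sqrt{B/b'}$, and the claim follows.
\end{proof}

Call stage $t$ \emph{valid} if $\|w^{t-1}-w^*\|\le R$. Let $\bar\epsilon=102\epsilon$, and call an estimate $z_j$ \emph{accurate} if
\[
\|z_j-\nabla F(w)\|\le2^{(J-j)/2}\bar\epsilon.
\]

\begin{lem}\label{lem:run}
Consider $7N$ iterations of the update in Step III, started at $w^{t-1}$ in a valid stage. Suppose that in each iteration $z_0,\dots,z_J$ are accurate and are determined before the level is drawn. Then the endpoint is within $R/6$ of $w^*$ with probability at least $7/8$.
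\end{lem}
\begin{proof}
Condition on everything that precedes the draw of the level. Then $\E g=z_J$, and
\[
\E\|g-z_J\|^2\le\E\|g-z_0\|^2=\sum_{j=1}^J2^j\|z_j-z_{j-1}\|^2\le(1+\sqrt2)^2J2^J\bar\epsilon^2\le6N\bar\epsilon^2.
\]
Since $N\ge\kappa$, the Jacobian of $w\mapsto w-\nabla F(w)/(\mu N)$ is almost everywhere symmetric with eigenvalues in $[0,1-1/N]$. This map is therefore $(1-1/N)$-Lipschitz on $\Theta$, and it fixes $w^*$. By convexity of the square,
\[
\Big\|w-\frac{z_J}{\mu N}-w^*\Big\|^2\le\Big(\Big(1-\frac1N\Big)\|w-w^*\|+\frac{\bar\epsilon}{\mu N}\Big)^2\le\Big(1-\frac1N\Big)\|w-w^*\|^2+\frac{\bar\epsilon^2}{\mu^2N}.
\]
We project onto a convex set that contains $w^*$, so the next model $w^+$ satisfies
\[
\E\|w^+-w^*\|^2\le\Big(1-\frac1N\Big)\|w-w^*\|^2+\frac{7\bar\epsilon^2}{\mu^2N}.
\]
After $7N$ iterations, the mean squared distance is at most $(e^{-7}+7(204c)^2)R^2\le R^2/288$. Markov's inequality completes the proof.
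\end{proof}

\myparatight{Proof of Theorem~\ref{thm:main}} We first show that the computed estimates are accurate, then prove convergence, and finally count the root examples.

\emph{Accuracy.} In a valid stage, every broadcast model has $\|w-w^*\|\le2R$. Also $R>r$, so $\epsilon(w)\le\epsilon$ and $H^*\in\mathcal H$. Combine Assumption~\ref{as:3}, the constraint \eqref{eq:phi}, and Lemma~\ref{lem:sparse} with $\tau=7\sqrt k\,\epsilon$. They show that some member of $\mathcal W$ is within $(1+7+21)\epsilon\le30\epsilon$ of $\nabla F(w)$. With $D=\min\{5k,n\}$,
\[
\log|\mathcal W|+(D+1)\log5\le5k\log(en/k)+10k\le B.
\]
By H\"older's inequality, the sum of a $\sigma'$-sub-exponential and a $\sigma''$-sub-exponential variable is $(\sigma'+\sigma'')$-sub-exponential. Thus $\nabla f(X,w)-\nabla F(w)$ is $\sigma$-sub-exponential in every direction.

Fix an $\ell$-bit string, and consider the execution in which the attacker receives this string regardless of $D_0$. In that execution, the unused root examples are independent of the current model, reports, and level. Apply Lemma~\ref{lem:select} with $b'=2^jb$, noting that $\sigma\sqrt{B/b'}\le2^{(J-j)/2}\epsilon$. Each estimate computed in a valid stage is inaccurate with probability at most $e^{-B}$.

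At most $21NST$ estimates are computed, and the true execution coincides with one of the $2^\ell$ executions just described. So all estimates computed in valid stages are accurate, except with probability at most $2^\ell\cdot21NSTe^{-B}\le\delta/2$.

\emph{Convergence.} Define an ideal execution that, in valid stages, replaces each inaccurate $z_j$ by $\nabla F(w)$. It agrees with the true execution except with probability $\delta/2$. To analyze it, condition on $D_0$ and on the attacker's random choices.

Consider a run in a valid stage, given its past. Imagine that it never ends early, and that any estimate for which too few examples remain is set to $\nabla F(w)$. Lemma~\ref{lem:run} applies to this extended run. The expected number of examples it requests is
\[
7N(J+2^{-J})b\le7N(J+1)b,
\]
so it exceeds its block with probability at most $1/8$. Hence each run ends within $R/6$ of $w^*$ with conditional probability at least $3/4$.

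By the Azuma--Hoeffding inequality, more than half of the $S$ runs do so, except with probability $e^{-S/8}\le\delta/(2T)$. In that case each successful endpoint qualifies as $w^t$, and every qualifying endpoint is within $R/3$ of a successful one. Thus $\|w^t-w^*\|\le R/2$, and the next stage is valid. The first stage is valid, so a union bound over the stages proves the error bound. A stage has at most $7NS$ iterations.

\emph{Root dataset size.} A stage uses
\[
56S(J+1)^22^Jb\le CS(J+1)^2B\Big(\kappa+\frac{\sigma_1^2}{\mu^2R^2}+\frac{\sigma_2^2}{\mu^2}\Big)
\]
examples. The radii halve and all exceed $r$, so $\sum_tR^{-2}\le4/(3r^2)$. Since $B\le C(\Gamma+\ell+\log(2\kappa T/\delta))$, the size \eqref{eq:size} suffices.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
\begin{lem}\label{lem:poly}
The polynomial-time variant returns a subspace of dimension at most $9(q+1)kn/h$. This subspace is within $8\epsilon$ of $\avg_Hx_i$ for every $H$ that has a $q$-balanced decomposition.
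\end{lem}
\begin{proof}
The dimension bound follows from $K\le9kn/h$, and the case $K\ge d$ is immediate. Otherwise consider one pass, with current vectors $x_i=A\phi_i+a_i+e_i$ on $H$. Let $P$ be the projection onto $V^\perp$, and let $\gamma_i=\epsilon^2+x_i^\top Yx_i$.

The top $K$ eigenvalues of $\Sigma$ sum to at most $2n$, so
\[
P\Sigma P\preceq\frac{2n}{K}I\preceq\frac{h}{4k}I.
\]
Using Minkowski's inequality, $Y\preceq I$, and $\tr Y\le K$, we get
\[
(\avg_H\gamma_i)^{1/2}\le\epsilon+\|A\|_F+\sqrt k\,\epsilon+\sqrt{Kh/n}\,\epsilon\le\|A\|_F+5\sqrt k\,\epsilon.
\]
For any matrix $Z$ with $PZ=Z$, the Cauchy--Schwarz inequality and $|H|\ge h$ now give
\begin{equation}\label{eq:pass}
\avg_H\|Z^\top x_i\|\le\Big(\frac{\tr(Z^\top\Sigma Z)}{|H|}\Big)^{1/2}(\avg_H\gamma_i)^{1/2}
\le\frac{\|Z\|_F}{2\sqrt k}\big(\|A\|_F+5\sqrt k\,\epsilon\big).
\end{equation}

Take $Z=PA$. Then $\|Z\|_F^2=\avg_H\langle Z\phi_i,x_i-a_i-e_i\rangle$. The three terms satisfy
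\begin{align*}
|\avg_H\langle Z\phi_i,x_i\rangle|&\le\sqrt k\,\avg_H\|Z^\top x_i\|\le\tfrac12\|Z\|_F\big(\|A\|_F+5\sqrt k\,\epsilon\big),\\
|\avg_H\langle Z\phi_i,a_i\rangle|&\le\|Z\|_F\,(\avg_H\|a_i\|^2)^{1/2}\le\|Z\|_F\sqrt k\,\epsilon,\\
|\avg_H\langle Z\phi_i,e_i\rangle|&\le\sqrt k\,(\avg_H\|Z^\top e_i\|^2)^{1/2}\le\|Z\|_F\sqrt k\,\epsilon.
\end{align*}
Hence $\|PA\|_F\le\frac12\|A\|_F+\frac92\sqrt k\,\epsilon$.

The projected vectors have the decomposition $PA\phi_i+Pa_i+Pe_i$, which obeys the same bounds. After $q$ passes we therefore have $\|A\|_F\le\epsilon+9\sqrt k\,\epsilon\le10\sqrt k\,\epsilon$. In the last pass, apply \eqref{eq:pass} to each unit vector of $V^\perp$. This shows that the mean of the final vectors on $H$ has norm at most $7.5\epsilon$. It differs from the original mean by an element of the returned subspace.
\end{proof}

\myparatight{Proof of Theorem~\ref{thm:poly}} In a valid stage, Lemma~\ref{lem:poly} and Assumption~\ref{as:3} put the returned subspace within $9\epsilon$ of $\nabla F(w)$. Its dimension $D$ satisfies $(D+1)\log5\le20\Gamma\le B$, and $|\mathcal W|=1$. These are the only properties of $\mathcal W$ used in the proof of Theorem~\ref{thm:main}.\qed

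\subsection{Proof of Corollary~\ref{cor:skew}}\label{app:skew}
Let $u_i=\E g_i(w)$, $a_i=0$, and $e_i(w)=g_i(w)-u_i$. The $u_i$ lie in the span of the $M$ expected class gradients, and they average to $\nabla F(w)$.

For fixed $w$ and unit vectors $v\in\R^d$ and $z\in\R^{H^*}$, the sum $\sum_iz_i\langle e_i(w),v\rangle$ is $\sigma/\sqrt{n_1}$-sub-Gaussian. Let $\eta=\sigma/(L_1\sqrt{n_1})$. Take a union bound over $\frac14$-nets of the two spheres and an $\eta$-net of $\Theta$. This involves at most $9^{d+|H^*|}(1+2r_0/\eta)^d$ triples. Moving $w$ by $\eta$ changes each $e_i$ by at most $2\sigma/\sqrt{n_1}$. So with probability at least $1-\delta$, for all $w\in\Theta$,
\[
\avg_{H^*}e_ie_i^\top\preceq\frac{C\sigma^2}{n_1}\Big(1+\frac{d\log(2+r_0/\eta)+\log(1/\delta)}{h}\Big)I.
\]
For $r$ as in the corollary, the right side is at most $(h/n)(c\mu r)^2I$. This gives \eqref{eq:decomp}. It also gives $\|\avg_{H^*}e_i\|\le c\mu r$, by Jensen's inequality.\qed

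\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $1\le p\le d$, let $\omega$ be uniform on $\{\pm1\}^p$, viewed as a vector in $\R^d$. Put $a=10\mu r/\sqrt p$ and $\theta=a\omega$, so that $w^*=a\omega/\mu$. Suppose that
\begin{equation}\label{eq:small}
|D_0|\le\frac{\sigma_1^2}{4a^2}=\frac{\sigma_1^2p}{400\mu^2r^2}.
\end{equation}
Any guess of a sign $\omega_j$ from $D_0$ errs with probability at least $\Pr\{\mathcal N(0,1)>1/2\}>0.3$. The fraction of wrong signs thus has mean above $0.3$. Consequently,
\begin{equation}\label{eq:guess}
\text{any guess of $\omega$ from $D_0$ has more than $0.01p$ wrong signs with probability at least $0.29$.}
\end{equation}
We give two attacks under which \eqref{eq:small} prevents success.

\myparatight{An attack without leakage} Choose positive integers $j,b,g$ with
\[
jb\le d,\qquad jg\le h,\qquad jg(2^b-1)\le n-h.
\]
Split the first $p=jb$ coordinates into $j$ blocks of length $b$. For each block and each $v\in\{\pm1\}^b$, a group of $g$ clients holds the point $(ah/g)v$ supported on that block. The remaining clients, of which there are at least $h-jg$, hold $0$.

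The benign set consists of the $j$ groups that agree with $\omega$ and of $h-jg$ clients holding $0$. Its mean is $a\omega$. Every client follows the protocol with its own point, so the clients' behavior does not depend on $\omega$. Apply \eqref{eq:guess} to the signs of the output $\widehat w$. With probability at least $0.29$,
\[
\mu^2\|\widehat w-w^*\|^2>0.01pa^2=\mu^2r^2.
\]

For part (b), take $j=p$, $b=1$, and $g=\lfloor s/p\rfloor$. The second moment matrix of the benign points has rank $p$ and norm $a^2h/g\le200(h/s)\mu^2r^2$. It dominates the covariance of the benign gradients, which proves (b).

For part (a), take $g=1$, $j=\min\{k-1,d\}$, and
\[
b=\min\big\{\lfloor d/j\rfloor,\ \lfloor\log_2(1+(n-h)/j)\rfloor\big\}\ge1.
\]
The benign gradients span at most $j+1\le k$ dimensions, so Assumption~\ref{as:3} holds. If $j=d$, then $p=d$. Otherwise $j\ge k/2$ and $(n-h)/j\ge n/(2k)\ge1$. In both cases $p\ge\min\{d,k\log(en/k)\}/C$.

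\myparatight{An attack with leakage} Let $\ell\ge1$ and $p=\min\{d,\ell\}$. The attacker's leak is a sample $\omega'$ from the conditional law of $\omega$ given $D_0$, which takes $p$ bits.

Fix two disjoint groups of $h$ clients, and let a fair coin decide which is benign. The benign clients all hold $a\omega$, so Assumption~\ref{as:3} holds. The other group behaves as if it held $a\omega'$, and the remaining clients behave as if they held $0$. Given $D_0$, the vectors $\omega$ and $\omega'$ are independent and identically distributed. Hence the coin is independent of $D_0$ and the points of the two groups taken together.

By \eqref{eq:guess}, with probability at least $0.29$ the models $a\omega/\mu$ and $a\omega'/\mu$ are more than $2r$ apart. On that event, the output is within $r$ of at most one of them. The method therefore fails with probability at least $0.145>0.1$.

The larger of the values of $p$ from the two attacks is at least $\min\{d,k\log(en/k)+\ell\}/C$, which proves (a).\qed

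\end{document}
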